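\documentclass[11pt,leqno,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{procedure}[theorem]{Procedure}
\newcommand{\Mid}{\operatorname{mid}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inc}{\mathrel{{+}{=}}}
\newcommand{\dec}{\mathrel{{-}{=}}}

\title{Lower and upper bounds for shortest paths and maximum flows in
$k$-outerplanar networks with additive gains and losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an additive flow network, every used edge changes the flow passing through it
by a fixed amount. Mirzaei and Kfoury proved that the shortest path and maximum
flow problems are strongly NP-hard in planar networks of this kind. They
conjectured that maximum flow takes linear time in $k$-outerplanar networks for
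fixed $k$. We study how much can be achieved in this direction for integer data,
where one number $n$ bounds the size of the graph, the gains, the costs and the
capacity leaving each vertex. Let $\gamma(k)$ be the optimal exponent of $n$ for
either problem. Let $\beta$ be the optimal constant for deciding satisfiability
in time $2^{\beta w}$ times a polynomial, given a branch decomposition of width
$w$. We prove, without any hypothesis, that
$2\beta(k-4)\le\gamma(k)\le(2\beta+o(1))k$. The lower bound needs only gains in
$\{-1,0,1\}$. Under the treewidth version of the Strong Exponential Time
Hypothesis it gives $\gamma(k)\ge2k-8$, so that the conjecture fails at $k=5$.
On the other hand $\gamma(k)\le\omega k+O(1)$, where $\omega$ is the exponent of
matrix multiplication. For monotone circuits that decide which subnetworks have
a feasible path, or a positive in-flow, the exponent is $3k\pm O(1)$
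unconditionally.
\end{abstract}

\section{Introduction}

An edge of an ordinary flow network delivers what it receives, and an edge of a
generalized network delivers a fixed multiple of it. Brandenburg and
Cai~\cite{BC} introduced \emph{additive flow networks}, in which a used edge adds
or removes a fixed amount, as a flat fee or a packet header does. They proved
that shortest paths and maximum flows are NP-hard to compute in this model.

Mirzaei and Kfoury~\cite{MK} showed that both problems are strongly NP-hard in
planar networks. As a way around this they proposed bounding the
outerplanarity~$k$. They conjectured that a compositional method for ordinary
flows can be adapted to compute additive maximum flows in linear time for every
fixed $k$, and they asked for a compositional treatment of shortest paths.
Kfoury~\cite{Kf} later listed additive flows among the expected extensions of his
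linear-time algorithm for bounded edge-outerplanarity. For numbers written in
binary, Subset Sum is an immediate obstacle (see Section~\ref{s:flow}). The
question is therefore how fast the problems can be solved when the numbers are
small.

The closest earlier results concern \emph{all-or-nothing flows}, in which every
edge is empty or full. Bodlaender and Szil\'agyi~\cite{BS} proved that this
problem is XALP-complete when parameterized by outerplanarity. Together with a
local replacement such as our Lemma~\ref{l:flow}, this is already qualitative
evidence against the conjecture. Their reduction raises the numbers to a constant
power, through Sidon sets and crossings that store pairs of values, and so it
loses a constant factor in the exponent. Lampis and Vasilakis~\cite{LV} proved
that improving the exponent of all-or-nothing flow to $o(\mathrm{pw})$, where
$\mathrm{pw}$ is the pathwidth, is equivalent to a similar improvement for
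satisfiability. That result concerns general graphs, and it also leaves the
constant factor open.

We identify this factor in terms of satisfiability. Let $\gamma(k)$ be the best
exponent of the running time on $k$-outerplanar networks, measured against a size
$n$ that also bounds the numbers. Let $\beta$ be the best constant for
satisfiability of arbitrary CNF formulas in time $2^{\beta w}$ times a
polynomial, where $w$ is the width of a given branch decomposition. Both are
defined in Section~\ref{s:def}. For shortest path, maximum in-flow, maximum
out-flow and all-or-nothing flow we prove
\[
 2\beta(k-4)\ \le\ \gamma(k)\ \le\ (2\beta+o(1))\,k .
\]
The factor $2$ comes from the roughly $2k$ numbers that cross a separator of the
network. Once these are accounted for, neither planarity nor the flow structure
lowers the leading constant. The lower bound holds for gains in $\{-1,0,1\}$, and
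even for deciding whether any feasible path or any positive in-flow exists. We
also obtain three explicit bounds.
\begin{itemize}
\item Under the treewidth version of the Strong Exponential Time Hypothesis
(tw-SETH), $\gamma(k)\ge2k-8$. The conjecture of~\cite{MK} then fails at $k=5$.
It fails for some $k$ as soon as $\beta>0$.
\item Unconditionally, $\gamma(k)\le\omega k+O(1)$. Here $\omega<2.372$, and a
recent preprint~\cite{OA} gives $\omega\le9/4$.
\item Unconditionally, monotone circuits that decide which subnetworks have a
feasible path, or a positive in-flow, need $n^{3k-O(1)}$ gates in the worst case,
and $n^{3k+O(1)}$ gates suffice. This limits every compositional analysis that
combines its tables by AND and OR alone, or by $\min$ and $+$ alone.
\end{itemize}

The value of $\beta$ is not known, and we claim no unconditional superlinear
bound for general algorithms. Refutations of ETH, and hence of SETH, have
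recently been announced, while the pathwidth version of SETH~\cite{La}, which
implies tw-SETH, remains open; see~\cite{LV}. Our main theorem is an equivalence,
in the spirit of~\cite{IY,La,LV}, and holds whatever the fate of these
hypotheses.

The reduction can afford no constant-factor loss, either in the number of layers
or in the number of bits on an edge. Crossings are one difficulty. Planarization
at an additive cost in width was achieved for other problems by van Geffen et
al.~\cite{GJKM}. A second difficulty is that three parts of a formula may share
all $w$ of their boundary variables, whereas three regions of the plane
communicate essentially in pairs. Plain copying would put $2w/3$ bits on each of
the three borders, and we have room for only about $w/2$. We use the
squared-norm idea of Behrend~\cite{Be} and Strassen~\cite{St}. Alon, Efremenko
and Sudakov~\cite{AES} used Behrend's construction for the same saving in
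equality testing on communication graphs.

\paragraph{Organization of the paper.}
Section~\ref{s:def} fixes the definitions. Section~\ref{s:spine} reduces
satisfiability to an intermediate planar problem, from which
Sections~\ref{s:path} and~\ref{s:flow} derive the lower bounds for paths and for
flows. Section~\ref{s:upper} gives the reduction in the other direction,
Section~\ref{s:mono} treats monotone circuits, and Section~\ref{s:end} lists open
questions.

\section{Definitions and preliminaries}\label{s:def}

An \emph{additive flow network} is a loopless directed multigraph with sources,
which have no entering edges, and sinks, which have no leaving edges. Sources and
sinks are called \emph{terminals}. Each edge $e$ has an integer capacity
$u(e)\ge1$, an integer gain $g(e)$ and an integer cost $c(e)$. A flow gives each
edge a real number $f(e)\in[0,u(e)]$. If $f(e)>0$, the edge is \emph{used} and
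\emph{delivers} $\max(0,f(e)+g(e))$ to its head. Otherwise it delivers nothing.
The flow is \emph{feasible} if every non-terminal vertex sends out exactly what
is delivered to it. Its \emph{out-flow} is the total sent by the sources, and its
\emph{in-flow} is the total delivered to the sinks. The two maximum flow problems
ask for the suprema of these quantities.

In the \emph{shortest path} problem there is one source $s$ and one sink $t$. One
unit leaves $s$ along a simple path to $t$. The path is \emph{feasible} if the
resulting flow respects the capacities and each of its edges delivers a positive
amount. The task is to find the least cost $\sum_e c(e)f(e)$ of a feasible path,
or to report that there is none.\footnote{The polynomial reachability test
in~\cite{MK} does not take capacities into account, so it does not decide this.}

In the \emph{all-or-nothing flow} problem there is one source, one sink, and no
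gains. The question is whether some feasible flow of a given value $R$ has
$f(e)\in\{0,u(e)\}$ for all $e$.

\begin{definition}[Depth]
The \emph{depth} of a face of a plane graph is the least number of steps needed
to reach it from the outer face, where a step joins two faces with a common
vertex. The graph is \emph{$k$-outerplanar} if every vertex lies on a face of
depth at most $k-1$.
\end{definition}

\begin{definition}[Size and exponent]
A network has \emph{size} at most $n$ if it has at most $n$ vertices and at most
$n$ edges, all $|g(e)|$ and $|c(e)|$ are at most $n$, and the capacities leaving
any one vertex sum to at most $n$. For each of the four problems, $\gamma(k)$ is
the infimum of all $\gamma\ge1$ such that the problem can be solved in time
$O(n^\gamma)$ on networks of size $n$ given with a $k$-outerplanar embedding.
\end{definition}

All algorithms are deterministic, and $O_k(\cdot)$ hides factors depending on $k$.

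To \emph{split} an edge of capacity $u$ and gain $g\ne0$ is to replace it by a
path of $|g|$ edges of gain $g/|g|$. The first has capacity $u$ and the others
have capacity $u+|g|$. The path accepts and delivers the same amounts as the
edge. If every edge of a plane network lies on a face of depth at most $k-1$,
then the network is $k$-outerplanar before and after splitting.

\begin{definition}[The constant $\beta$]
A \emph{branch decomposition} of a CNF formula $\varphi$ is a rooted binary tree
whose leaves are the clauses. For a node $x$, the set $\Mid(x)$ consists of the
variables that occur both in a clause below $x$ and in a clause not below $x$.
The \emph{width} is $\max_x|\Mid(x)|$. We write $\beta$ for the infimum of all
$\beta'>0$ such that satisfiability can be decided in time
$2^{\beta'w}|\varphi|^{O(1)}$, given a decomposition of width $w$. The degree of
the polynomial may depend on $\beta'$.
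\end{definition}

Let $x$ have children $y$ and $z$. A variable in one of $\Mid(x)$, $\Mid(y)$,
$\Mid(z)$ lies in at least two of them. We write $I$ for the set of variables in
all three, and $S_{xy},S_{xz},S_{yz}$ for the sets of variables in exactly the
two indicated. Any two of the last three sets have total size at most $w-|I|$.

The hypothesis \emph{tw-SETH}~\cite{IY,La} says that there is no $\eps>0$ for
which satisfiability can be decided in time $(2-\eps)^{w}|\varphi|^{O(1)}$, given
a tree decomposition of width $w$ of the primal graph. The second part of the
next lemma is Dorn's method~\cite{Do}.

\begin{lemma}\label{l:beta}
The tw-SETH implies $\beta\ge1$. Unconditionally, for every $\eps>0$,
satisfiability can be decided in time $O(2^{(\omega+\eps)w/2}|\varphi|^{O(1)})$
with a degree independent of $\eps$. Hence $\beta\le\omega/2$.
\end{lemma}
\begin{proof}
Given a tree decomposition of width $w$, attach each clause to a bag containing
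its variables, and make the tree binary. This gives a branch decomposition of
width at most $w+1$.

For the algorithm, tabulate the assignments to $\Mid(x)$ that extend to satisfy
the clauses below $x$. For each assignment to $I$, the table of $x$ is a Boolean
product of the tables of its children. The dimensions are $2^a,2^b,2^c$, where
$a\le b\le c$ are the sizes of $S_{xy},S_{xz},S_{yz}$. Cut the matrices into
square blocks of side $2^a$. The total time then has exponent
$|I|+b+c+(\omega+\eps-2)a$, which is at most $(\omega+\eps)w/2$ because
$|I|+b+c\le w$ and $a\le w/2$.
\end{proof}

\section{Satisfiability and spine systems}\label{s:spine}

All our lower bounds start from the following problem.

\begin{definition}[Spine system]
A \emph{spine system} is a plane graph consisting of a directed path from $s$ to
$t$, the \emph{spine}, and directed \emph{chords} between inner vertices of the
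spine. No two chords share an end. Each chord has a positive integer
\emph{amount}, and each spine edge has a nonempty interval with integer ends.

Given a set of \emph{selected} chords, walk along the spine with a number that
starts at $0$. Subtract the amount of each selected chord at its tail, and add it
at its head. This gives a \emph{value} to every spine edge. The system is
\emph{solvable} if some selection puts every value in its interval.

The system has \emph{height} $H\ge2$ if the amounts sum to at most $H$ and all
intervals lie in $[-H,H]$. It has \emph{depth} at most $D$ if every face can be
reached from the outer face in at most $D$ steps, using only common vertices that
are not ends of chords.
\end{definition}

In this section $\varphi$ comes with a branch decomposition of width $w$. We
write $\Lambda$ for any quantity bounded by $2^{O(\sqrt w)}|\varphi|^{O(1)}$,
where the degree of the polynomial is an absolute constant. We repeatedly delete
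clauses that are tautologies or contain a variable occurring in no other clause,
and we decide trivial instances directly. So we may assume that $w\ge1$ and that
the variables of the clause at a leaf $x$ are exactly $\Mid(x)$.

The first step removes the sharing of variables among three parts.

\begin{definition}[Tree program]
A \emph{tree program} of \emph{span} $m$ is a rooted binary tree. Each node has a
memory of $m$ left and $m$ right one-bit cells, and a list of instructions. An
instruction \textsf{guess} overwrites a specified cell with an arbitrary bit. An
instruction \textsf{check} requires a specified clause over the cells to be true.

An \emph{execution} consists of an initial memory and a run of the list at every
node, passing all checks. The root must start with all cells zero, and each leaf
must end with all cells zero. If $x$ has left child $y$ and right child $z$, then
three pairs of halves, called \emph{links}, must agree:
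\begin{itemize}
\item link $xy$: the final left half of $x$ and the initial left half of $y$;
\item link $xz$: the final right half of $x$ and the initial right half of $z$;
\item link $yz$: the initial right half of $y$ and the initial left half of $z$.
\end{itemize}
\end{definition}

A list defines a relation between initial and final memories. Each single
instruction defines a symmetric relation, so the reversed list defines the
converse relation.

A list can also apply any function $\Phi$ to the contents of a set $A$ of cells,
given an equally large set $A'$ of spare zero cells. It guesses $A'$, checks
$A'=\Phi(A)$, guesses $A$, checks $A=A'$, guesses $A'$ and checks $A'=0$. This
takes $2^{O(|A|)}$ instructions.

\begin{procedure}[Formula into tree program]\label{p:prog}
The tree is that of the decomposition. Consider a node $x$ with children $y,z$.
Each of the three nodes \emph{encodes} an assignment to its own set $\Mid(\cdot)$
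on its two links, in fixed positions and padded with zeros, as follows.
\begin{enumerate}
\item Let $\ell=\lceil(w-|I|)/2\rceil$. The values of $S_{xy}$ are written on
link $xy$, and likewise for the other two sets, with one exception. At most one
of the sets has more than $\ell$ elements. If this is $S_{xy}$, say, then only
$\ell$ of its values go on link $xy$. Node $x$ writes the remaining ones on link
$xz$, and $y$ writes them on link $yz$. In those positions $z$ writes one
arbitrary string, the same on both of its links. The other cases are symmetric.
\item Let $q=\lceil\sqrt w\,\rceil$ and $d=\lceil|I|/(2q)\rceil$. Each node reads
its values of $I$, padded with zeros, as two vectors
$\mathbf a,\mathbf b\in\{0,\dots,2^q-1\}^d$. It forms
$\mathbf c=\mathbf a+\mathbf b$ and the $3\times3$ matrix $\Gamma$ of inner
products of $\mathbf a,\mathbf b,\mathbf c$. Link $xy$ carries
$(\mathbf a,\Gamma)$, link $xz$ carries $(\mathbf b,\Gamma)$, and link $yz$
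carries $(\mathbf c,\Gamma)$.
\end{enumerate}
An assignment is in \emph{plain form} if it occupies the first cells of the
memory and all other cells are zero. An \emph{encoder} is a list whose relation
consists exactly of the pairs formed by the plain form of an assignment and an
encoding of it.

The list of a non-root node begins with the reverse of its encoder as a child.
The list of an inner node ends with its encoder as a parent. The list of a leaf
ends by checking its clause and then setting all cells to zero.
\end{procedure}

\begin{lemma}\label{l:prog}
Procedure~\ref{p:prog} can be carried out in time $\Lambda$ with span
$m=w/2+O(\sqrt w)$. The program has an execution iff $\varphi$ is satisfiable. If
the checks of some clauses of $\varphi$ are omitted, it has an execution iff the
remaining clauses are satisfiable.
\end{lemma}
\begin{proof}
Step 1 puts at most $\ell$ bits on each link. In the exceptional case this
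follows from $|S_{xz}|+|S_{xy}|-\ell\le w-|I|-\ell\le\ell$, and from the same
bound for $S_{yz}$. Step 2 adds $d(q+1)+O(\sqrt w)=|I|/2+O(\sqrt w)$ bits. So a
link needs $w/2+O(\sqrt w)$ cells.

An encoder first checks that the unused cells are zero. It accumulates $\Gamma$
one coordinate at a time and duplicates it. If it has to write $\mathbf c$, it
replaces the unwanted one of $\mathbf a,\mathbf b$ by $\mathbf c$, again one
coordinate at a time. If it has to write an arbitrary string, it guesses and
duplicates it bit by bit. Finally it arranges the cells by transpositions. Each
operation touches $O(\sqrt w)$ cells, and at most $w+O(\sqrt w)$ cells are ever
in use. Hence a span of $w/2+O(\sqrt w)$ leaves enough spare cells, and the total
length is $\Lambda$.

We claim that assignments held by $x,y,z$ have encodings that agree on the links
iff the assignments agree on their common variables. The ``if'' direction is
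clear. Suppose that the links agree. Step 1 gives agreement outside $I$. All
three nodes have the same matrix $\Gamma$. Let
$\mathbf a^*,\mathbf b^*,\mathbf c^*$ be the vectors on the links. Any two of
them were written by one node, so their matrix of inner products is $\Gamma$ as
well. Therefore
\[
 \|\mathbf a^*+\mathbf b^*-\mathbf c^*\|^2
 =(1,1,-1)\,\Gamma\,(1,1,-1)^{\mathsf T}=0 .
\]
The triple of each node satisfies the same linear equation and shares two vectors
with $(\mathbf a^*,\mathbf b^*,\mathbf c^*)$. So all the triples are equal, which
proves the claim.

An execution thus exists iff there are assignments to the sets $\Mid(x)$ that
agree at each inner node and satisfy each checked clause. A variable lies in
$\Mid(x)$ exactly when the edge above $x$ belongs to the smallest subtree joining
its clauses. This subtree is connected, so such assignments are the restrictions
of one assignment to all variables.
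\end{proof}

The second step stores many cells in the value of one spine edge.

\begin{procedure}[Tree program into spine system]\label{p:spine}
Fix $p\ge1$. Put $P=p+2$, $b=\lceil m/p\rceil$, $B=P(2^b+2m+1)$ and $F=(2P+4)B$.
\begin{enumerate}
\item \textbf{The spine.} Each node gets a \emph{band} of $2P$ vertical
\emph{rails}, named $L_1,\dots,L_P,R_P,\dots,R_1$ from left to right. The rails
$L_i$ point down and the rails $R_i$ point up. Below a leaf, join $L_i$ to $R_i$.
If $x$ has children $y,z$, join $L_i$ of $x$ to $L_i$ of $y$, join $R_i$ of $y$
to $L_i$ of $z$, and join $R_i$ of $z$ to $R_i$ of $x$. Above the root, join
$R_i$ to $L_{i+1}$ for $i<P$. The result is one path that winds $P$ times around
the tree (Figure~\ref{f:spiral}).

\item \textbf{Contents of a band.} From top to bottom, a band holds a sequence of
items. An item is either a horizontal chord between two neighboring rails, or a
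\emph{test}, which is an edge of one rail with a prescribed interval. Before and
after each item there is a \emph{row}, consisting of one new vertex on each rail.
We take $H$ to be the sum of all amounts, and give the interval $[-H,H]$ to all
spine edges other than tests.

\item \textbf{Registers.} We regard the values on the rails as registers that
change as we go down the band. The \emph{data} registers $L_1,\dots,L_p$ hold the
left cells in binary, at most $b$ cells each. The data registers $R_1,\dots,R_p$
hold the right cells in the same arrangement. We write $h$ for $L_{p+1}$ and $r$
for $R_{p+1}$, and call $L_P$ and $R_P$ the \emph{reservoirs}. Each band begins
by testing that the data registers lie in $[0,2^b-1]$ and that $h=r=0$. At the
top of the root and at the bottom of each leaf, all registers are tested to be
zero.

\item \textbf{Options.} An \emph{option} either adds a given vector to the
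registers other than the reservoirs, or does nothing. It is built as follows.
Extend the vector to the reservoirs so that it sums to zero on each half. Negate
its right half, and list its entries from left to right as
$\Delta_1,\dots,\Delta_{2P}$. Number the rails from left to right as well, and
insert these items:
\begin{enumerate}
\item tests $[-B,B]$ on all rails;
\item for each $i<2P$, a chord from rail $i$ to rail $i+1$ of amount
$F-(\Delta_1+\dots+\Delta_i)$;
\item tests $[-B,B]$ on rails $2,\dots,2P-1$;
\item for each $i<2P$, a chord from rail $i+1$ to rail $i$ of amount $F$;
\item tests $[-B,B]$ on all rails.
\end{enumerate}
All options below have $|\Delta_i|\le B$, so all amounts are at least $4B$.

\item \textbf{Scans.} A \emph{scan} of a data register $X$ has two loops. For
$j=b-1,\dots,0$, the first has the option $(X\dec2^j,\ h\inc2^j)$, followed by
the test $0\le X\le2^j-1$. For $j=0,\dots,b-1$, the second has the option
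$(h\dec2^j,\ X\inc2^j)$. The scan ends with the test $h=0$.

\item \textbf{Instructions.} The instructions of the node are translated in order.
\begin{enumerate}
\item To \textsf{guess} bit $j$ of $X$, scan $X$, but omit $h\inc2^j$ from option
$j$ of the first loop. Then add the option $X\inc2^j$.
\item To \textsf{check} a clause with $\nu$ negative literals, make one scan for
each literal. If the literal refers to bit $j$ of $X$, scan $X$ and extend option
$j$ of the first loop by $r\inc1$ for a positive literal, or by $r\dec1$ for a
negative one. Then test $1-\nu\le r\le B$. Finish with $2m+1$ options $r\inc1$,
then $2m+1$ options $r\dec1$, and the test $r=0$.
\end{enumerate}
\end{enumerate}
\end{procedure}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.85]
\draw[thick,rounded corners=3pt,->]
(-0.9,4.2)--(-0.9,3)--(-2.7,1.9)--(-2.7,-0.2)--(-0.9,-0.2)--(-0.9,1.55)--
(0.9,1.55)--(0.9,-0.2)--(2.7,-0.2)--(2.7,1.9)--(0.9,3)--(0.9,4.8)--(-0.3,4.8)--
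(-0.3,2.85)--(-2.1,1.75)--(-2.1,0.15)--(-1.5,0.15)--(-1.5,1.85)--(1.5,1.85)--
(1.5,0.15)--(2.1,0.15)--(2.1,1.75)--(0.3,2.85)--(0.3,4.1);
\node[above] at (-0.9,4.2) {$s$};
\node[above] at (0.3,4.1) {$t$};
\foreach \x/\y in {-0.9/3.8,-0.3/3.5,0.3/3.2,-2.7/1.2,-2.1/0.9,-1.5/0.6,0.9/1.2,1.5/0.9,2.1/0.6}
  \draw[densely dashed] (\x,\y)--++(0.6,0);
\end{tikzpicture}
\caption{The spine for a root with two leaves, drawn with only two windings.
Chords are dashed.}\label{f:spiral}
\end{figure}

\begin{theorem}\label{t:spine}
For fixed $p\ge1$, Procedures~\ref{p:prog} and~\ref{p:spine} produce in time
$\Lambda$ a spine system with $\Lambda$ edges, height at most $2^{w/(2p)}\Lambda$
and depth at most $p+2$. It is solvable iff $\varphi$ is satisfiable.
\end{theorem}
\begin{proof}
Each instruction yields $O(m^2)$ items, and each amount is $O(2^b+m)$. This gives
the bounds on time, edges and height.

The outer sides of $L_1$ and $R_1$ lie on the outer face in every band. The spine
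has no cycle, so every bounded face has a chord on its boundary. It therefore
contains the gap between two neighboring vertices of a row. Moving along this row
from its nearer end reaches the face in at most $P$ steps.

Next we verify the options. Let $Y_i$ be the value on rail $i$, negated if the
rail points up. As we go down past a selected chord, $Y_i$ falls by its amount at
the tail and rises by its amount at the head. This holds for both directions of
a rail. If exactly one of two consecutive chords in 4(b) is selected, their
common rail changes by at least $4B$, contrary to 4(a) and 4(c). So either all
chords in 4(b) are selected ($\theta=1$) or none is ($\theta=0$). Let
$\theta_i\in\{0,1\}$ indicate whether chord $i$ in 4(d) is selected, and put
$\theta_0=\theta_{2P}=\theta$. The total change of $Y_i$ is
\[
 \theta\Delta_i+(\theta_i-\theta_{i-1})F .
\]
Since $F>3B$, the tests 4(a) and 4(e) force $\theta_i=\theta$ for all $i$. The
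effect is thus to add $\theta\Delta$. Conversely, selecting all the chords or
none of them passes the tests whenever all registers lie in $[-B,B]$ before and
after.

Suppose that a scan starts with $0\le X<2^b$ and $h=0$. The tests force option
$j$ of the first loop to be taken exactly when bit $j$ of $X$ is $1$. This loop
moves $X$ into $h$, and the second loop can and must move all of it back. Hence
6(a) clears one bit and then sets it freely. In 6(b), the number of true literals
is $r+\nu$ after the scans, so the test is passed exactly when the clause holds.
Both translations end with $h=r=0$.

$(\Rightarrow)$ In a solution, the data bits of each band therefore follow a run
of its list. Joined rails have equal values, so the links agree. With the tests
at the root and the leaves, we obtain an execution, and Lemma~\ref{l:prog}
applies.

$(\Leftarrow)$ Take an execution, which exists by Lemma~\ref{l:prog}. Set unused
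data bits to zero, and let each reservoir hold minus the sum of the other
registers of its half. Choose the options that follow the runs, resetting $r$
monotonically. All registers stay in $[-B,B]$, all tests are passed, and joined
rails agree. The spine starts with $0$, so these register contents are the values
defined by the selection.
\end{proof}

\section{Shortest path problem in $k$-outerplanar networks}\label{s:path}

A path can carry the value of the spine as its amount of flow. It cannot send
flow along a chord. Instead, the two ends of a chord will compete for two
vertices.

\begin{procedure}[Spine system into path instance]\label{p:path}
Let the system have height $H$, and put $C=4H$ and $Q=8H$. All costs are $0$, and
unspecified capacities are $4Q$.
\begin{enumerate}
\item Join a new source to $s$ by an edge of gain $C-1$. The sink is $t$.
\item Replace each spine edge, with interval $[l,l']$, by two consecutive edges.
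The first has capacity $C+l'$ and gain $-(C+l-1)$. The second has gain $C+l-1$.
\item For each chord $(v,v')$ of amount $\delta$, replace $v$ on the spine by a
path $v_0v_1v_2v_3$. Its first two edges are called \emph{direct}. Its last edge
has capacity $2Q$ and gain $-Q$. Do the same for $v'$.
\item Replace the chord by a thin rectangular region with short sides $v_0v_1v_2$
and $v'_0v'_1v'_2$, and divide it lengthwise. Each half meets one direct edge of
$v$ and one of $v'$. Put a new vertex $a$ in one half and a new vertex $a'$ in
the other. Give each direct edge a \emph{detour} of two edges through the vertex
of its half.
\item The detour edges of $v$ have capacity $2Q$ and gain $0$. In each detour of
$v'$, the first edge has gain $2Q$ and the second has gain $-2Q$.
\item The direct edge of $v$ beside $a$ has gain $Q-\delta$. The direct edge of
$v'$ beside $a'$ has gain $Q+\delta$. The other two direct edges have gain $Q$.
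\end{enumerate}
\end{procedure}

\begin{lemma}\label{l:path}
The network of Procedure~\ref{p:path} has a feasible path iff the spine system is
solvable. If the system has depth at most $D$, all faces of the network have
depth at most $D+1$.
\end{lemma}
\begin{proof}
An integer amount passes the two edges of Step 2 iff it lies in $[C+l,C+l']$, and
it then comes out unchanged.

$(\Rightarrow)$ A feasible path cannot change sides at $a$ or $a'$. If it arrives
from the side of $v$, it carries at most $2Q$, which the exit towards $v'$ would
absorb. If it arrives from the side of $v'$, it carries more than $2Q$, which
exceeds the capacity of the exit towards $v$. So the path follows the whole spine
in order.

It reaches $v_0$ with an amount in $[3H,5H]$. After two detours the edge $v_2v_3$
would absorb the flow, and after two direct edges its capacity would be exceeded.
Hence the path takes exactly one detour at $v$, and likewise at $v'$. As it is
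simple, these detours use different vertices. If $v$ uses $a'$ and $v'$ uses $a$,
the amount changes by $-\delta$ at $v$ and by $+\delta$ at $v'$, and we select the
chord. In the other case it changes at neither. The amount at each spine edge is
$C$ plus its value, so this selection is a solution.

$(\Leftarrow)$ Given a solution, choose the detours by the same rule. The path is
simple and all amounts are positive. They are at most $6H+Q<2Q$ on the edges of
capacity $2Q$, and below $4Q$ everywhere.

For the depth, the old faces keep their common vertices outside the chords. Each
new face contains some $a$ or $a'$, and that vertex lies on an old face.
\end{proof}

\begin{theorem}\label{t:path}
Let $k\ge5$ and $\gamma\ge1$. Suppose that the existence of a feasible path can
be decided in time $O(n^\gamma)$ in $k$-outerplanar networks of size $n$ with
maximum degree $4$ and gains in $\{-1,0,1\}$. Then $\gamma\ge2\beta(k-4)$.
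\end{theorem}
\begin{proof}
Apply Theorem~\ref{t:spine} with $p=k-4$, then Procedure~\ref{p:path}, and split
all edges of nonzero gain. All faces have depth at most $p+3=k-1$, and the
maximum degree is at most $4$. The size and the construction time are at most
$2^{w/(2p)}\Lambda$. So satisfiability is decided in time
$2^{\gamma w/(2p)+O(\sqrt w)}|\varphi|^{O(1)}$, which gives $\beta\le\gamma/(2p)$.
\end{proof}

\section{Maximum flow problem in $k$-outerplanar networks}\label{s:flow}

For flows we pass through the all-or-nothing problem.

\begin{lemma}\label{l:aon}
A spine system with $M$ edges, height $H$ and depth at most $D$ can be turned
into an equivalent all-or-nothing instance with $O(M\log H)$ edges, capacities
$O(H)$, and all faces of depth at most $D+1$.
\end{lemma}
\begin{proof}
Let $R=4H$. A chord becomes an edge whose capacity is its amount. A spine edge
with interval $[l,l']$ becomes a bundle of parallel edges. One of them has
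capacity $R+l$, and $O(\log H)$ others have capacities whose subset sums are
exactly $0,\dots,l'-l$.

In a flow of value $R$, regard the full chords as selected. By conservation, each
bundle carries $R$ plus the value of its spine edge. This is at least
$3H>l'-l$, so the bundle can carry it iff the value lies in $[l,l']$. In the same
way every solution gives a flow. Each new face shares a vertex with an old one.
\end{proof}

We give two ways to simulate an all-or-nothing edge. The first adapts the
variable gadget of~\cite{MK}, and handles both objectives in one network. The
second uses losses and creates a gap.

\begin{procedure}[All-or-nothing instance into additive networks]\label{p:flow}
Let the instance have $\mu$ edges, source $s$, sink $t$ and target $R$. In both
networks, $s$ and $t$ become non-terminals, and we add a source $s^*$, a sink
$t^*$ and edges $s^*s$ and $tt^*$.
\begin{enumerate}
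\item \textbf{Network $N_1$.} The edges $s^*s$ and $tt^*$ have capacity $R$ and
gain $0$. Each edge $e=(v,v')$ of capacity $\delta$ is replaced by new vertices
$a,x,\bar x,y,z$, a new source $\sigma$, new sinks $\tau,\tau'$, and these edges:
\begin{center}
\begin{tabular}{l|ccccc}
edges & $\sigma a$ & $ax,\ a\bar x$ & $xy,\ \bar xy$ & $y\tau$ &
$xv',\ \bar xz,\ vz,\ z\tau'$\\ \hline
capacity & $1$ & $1$ & $1$ & $2$ & $\delta$\\
gain & $0$ & $\delta$ & $1$ & $0$ & $0$
\end{tabular}
\end{center}
\item \textbf{Network $N_2$.} Let $K=\mu+2$. Each edge of capacity $\delta$ is
replaced by two consecutive edges. The first has capacity $K\delta$ and gain
$-(K\delta-1)$. The second has capacity $1$ and gain $K\delta-1$. The edges
$s^*s$ and $tt^*$ have capacity $KR$, and gains $0$ and $-(KR-1)$ respectively.
\end{enumerate}
Each replacement is drawn along the old edge, with $\sigma,\tau,\tau'$ outside the
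cycle $axy\bar x$. Every new edge then lies on one of the old faces.
\end{procedure}

The network $N_1$ is acyclic, since the edges leaving an old vertex lead only to
$t^*$ or to a vertex $z$, and the gadgets are acyclic.

\begin{lemma}\label{l:flow}
The following are equivalent.
\begin{enumerate}
\item[(i)] There is an all-or-nothing flow of value $R$.
\item[(ii)] The maximum out-flow of $N_1$ equals the total capacity leaving its
sources.
\item[(iii)] The maximum in-flow of $N_1$ equals the total capacity entering its
sinks.
\item[(iv)] The maximum in-flow of $N_2$ is positive.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume (i). For a full edge, send one unit along $\sigma ax$ and $\delta$ units
along $vz\tau'$. For an empty edge, send one unit along $\sigma a\bar x$. This
extends to a feasible flow of $N_1$ that saturates all edges at sources and
sinks. In $N_2$, multiplying the all-or-nothing flow by $K$ gives in-flow $1$. So
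(i) implies the other statements.

In a feasible flow of $N_1$, if $ax$ is used, then $x$ receives more than
$\delta$. Hence $xy$ is used and delivers more than $1$. The same holds for
$\bar x$. As $y\tau$ has capacity $2$, at most one of $ax$ and $a\bar x$ is used.

Assume (ii) or (iii). Take feasible flows that approach the supremum and all use
the same edges, and let $f$ be a limit point. It satisfies the capacities, and
the conservation equations in which exactly those edges contribute their gains.
For the gadget of $e$, write $f_e^-=f(vz)$ and $f_e^+=f(xv')$. Summing over the
old vertices gives
\begin{equation}\label{e:sum}
 f(s^*s)-f(tt^*)=\sum_e\,(f_e^--f_e^+).
\end{equation}

In case (ii), $f(\sigma a)=1$. If $ax$ is used, then $x$ receives $\delta+1$, and
$f_e^+=\delta\ge f_e^-$. Otherwise $\bar x$ receives $\delta+1$ and fills
$z\tau'$, so $f_e^+=f_e^-=0$. Every term on the right of~\eqref{e:sum} is at most
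$0$. The left side is at least $0$, because $f(s^*s)=R$.

In case (iii), $f(z\tau')=\delta$. If $ax$ is used, then $\bar x$ receives
nothing, and $f_e^-=\delta\ge f_e^+$. Otherwise $f_e^+=0\le f_e^-$. Every term on
the right of~\eqref{e:sum} is at least $0$. The left side is at most $0$, because
$f(tt^*)=R$.

In both cases all these inequalities are equalities. So
$f_e^-=f_e^+\in\{0,\delta\}$ and $f(s^*s)=f(tt^*)=R$, which gives (i).

Finally assume (iv). A pair of edges in $N_2$ returns its whole input if this
exceeds $K\delta-1$, and absorbs it otherwise. At most $KR$ units leave $s^*$ and
more than $KR-1$ enter $tt^*$, so the pairs absorb less than one unit in total.
Round the flow of each pair to $K\delta$ if it delivers something, and to $0$
otherwise. Round the flows on $s^*s$ and $tt^*$ to $KR$. Every amount changes by
less than $1$. The imbalance at an old vertex is now a multiple of $K$ of
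absolute value below $\mu+2=K$, so it is zero. Division by $K$ gives (i).
\end{proof}

Subset Sum is the all-or-nothing problem on parallel edges, where all faces have
depth at most $1$. So for numbers in binary, both maximum flow problems are
NP-hard in $2$-outerplanar networks. For small numbers we obtain the following.

\begin{theorem}\label{t:flow}
Let $k\ge5$ and $\gamma\ge1$. Then $\gamma\ge2\beta(k-4)$ if any one of these
tasks can be done in time $O(n^\gamma)$ on $k$-outerplanar networks of size $n$:
\begin{enumerate}
\item deciding the all-or-nothing flow problem;
\item computing the maximum in-flow, or the maximum out-flow, of an acyclic
network with gains in $\{0,1\}$;
\item deciding whether the maximum in-flow is positive, in a network with one
source, one sink and gains in $\{-1,0,1\}$.
\end{enumerate}
By the last item, the bound also applies to approximating the maximum in-flow
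within any factor.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{t:spine} with $p=k-4$, and then Lemma~\ref{l:aon}. For the
last two items, continue with Procedure~\ref{p:flow} and split all edges of
nonzero gain. Every edge lies on a face of depth at most $p+3=k-1$. The size is
$O(\mu^2H)\le2^{w/(2p)}\Lambda$, and the same bound holds for the construction
time. By Lemma~\ref{l:flow}, we conclude as in Theorem~\ref{t:path}.
\end{proof}

\section{Upper bounds in $k$-outerplanar networks}\label{s:upper}

We now reduce all four problems to satisfiability. Flows are real, and an
arbitrarily small amount triggers a gain. Recording such amounts on a finer grid
would cost a constant factor in the exponent, so we replace them by a
reachability condition.

\begin{definition}[Plan]
A \emph{plan} gives each edge $e$ a mode and an integer $f(e)$ in the range of
that mode, so that conservation holds at all non-terminal vertices. The modes are:
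\begin{itemize}
\item \emph{idle}, with range $\{0\}$, delivering $0$;
\item \emph{absorbing}, only if $g(e)<0$, with range $[0,\min(u(e),-g(e))]$,
delivering $0$;
\item \emph{open}, with range $[\max(0,-g(e)),u(e)]$, delivering $f(e)+g(e)$.
\end{itemize}
Merge all terminals into one vertex $*$. Let $e^-$ be the tail of $e$. Let $e^+$
be its head if $e$ is open, and $*$ otherwise. The edge contributes the
\emph{arc} $e^-\to e^+$ if $f(e)$ is below the top of its range, and the arc
$e^+\to e^-$ if $f(e)$ is above the bottom. An open edge with $g(e)>0$ and
$f(e)=0$ also contributes a \emph{demand}: the arcs must contain a path, possibly
empty, from $e^+$ to $e^-$. The plan is \emph{valid} if all demands are met.
\end{definition}

\begin{lemma}\label{l:plan}
The maximum in-flow of a network equals the largest in-flow of a valid plan. The
same holds for out-flow.
\end{lemma}
\begin{proof}
Fix the modes. The real vectors that satisfy the ranges and conservation form a
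polytope $\Pi$. It is a network flow polytope with integer data, so its vertices
are integral. Let $\Pi'$ be the set of its points that are positive on all open
edges of positive gain. The feasible flows are exactly the points of the sets
$\Pi'$, over all choices of modes. If $\Pi'$ is nonempty, it is dense in $\Pi$.
The supremum of the objective on $\Pi'$ is then its maximum on $\Pi$, which is
attained at an integral point.

It remains to show that an integral $f\in\Pi$ is valid iff $\Pi'\ne\emptyset$. If
$f$ is valid, each demand closes a directed cycle of arcs through its edge.
Pushing a sufficiently small amount around each of these cycles gives a point of
$\Pi'$. Conversely, let $f'\in\Pi'$. Then $f'-f$ is a nonnegative circulation on
the arcs of $f$. It is positive on $e^-\to e^+$ whenever $e$ has a demand, so that
arc lies on a directed cycle.
\end{proof}

The decomposition in the next proof is the standard one for $k$-outerplanar
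graphs~\cite{Bo,Ka}.

\begin{lemma}\label{l:sat}
Consider a connected $k$-outerplanar network of size $n$. The question whether
its maximum in-flow, maximum out-flow or shortest path cost meets a given integer
threshold reduces in time $O_k(n^{O(1)})$ to satisfiability, with a branch
decomposition of width $(2k+O(1))\log_2n+O_k(1)$. So does the all-or-nothing flow
problem. The constants written $O(1)$ do not depend on $k$.
\end{lemma}
\begin{proof}
\textbf{The tree.} For each vertex $v$, choose an incident face $F_v$ of least
depth. Replace $v$ by a path of \emph{nodes} running along $F_v$, with one node
for each edge at $v$, in cyclic order. The resulting plane graph $G'$ has maximum
degree $3$, and every other face at $v$ now shares an edge with $F_v$. All faces
had depth at most $k$. Hence a breadth-first tree of the dual of $G'$, rooted at
the outer face, has height at most $k$.

The edges of $G'$ not crossed by this tree form a spanning tree $T$, which we
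root at a leaf. The \emph{cut} of a node $x$ is the set of edges of $G'$ with
exactly one end in the subtree of $x$. For a non-root node it is dual to a
fundamental cycle of the breadth-first tree. So every cut has at most $2k+1$
edges.

\textbf{Numbers.} We describe a plan by labels on the edges of $G'$. An original
edge is labeled by its mode and by $f(e)$. The $i$th edge on the path of a
non-terminal vertex is labeled by the amount delivered minus the amount sent on
the first $i$ edges of that vertex. In a plan this lies in $[-n,n]$. Each label
has $\log_2n+O(1)$ bits, and conservation becomes one condition at each node.

Assign every original edge to the node at its tail. Let $E_x$ be the set of edges
assigned to the subtree of $x$. We store at $x$ the contribution of $E_x$ to the
objective, in $O(\log n)$ bits.

\textbf{Demands.} The \emph{boundary} of a set of edges consists of $*$ and the
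non-terminal vertices incident both with this set and with its complement. A
boundary vertex of $E_x$ other than $*$ either has an edge of its path in the cut
of $x$, or is the head of an original edge in that cut. So the boundary has at
most $2k+2$ elements.

The \emph{summary} of a set of edges has two parts. The first is the reachability
relation that its arcs induce on its boundary. The second is a set of pairs
$(A,A')$, one for each of its demands that its own arcs do not meet. Here $A$
holds the boundary vertices reachable from the start of the demand, and $A'$
holds those that reach its end. There are $O_k(1)$ possible summaries of $E_x$.

The summary of a disjoint union is determined by the summaries of its parts.
Indeed, let $\rho$ be the reflexive and transitive closure of the union of their
relations. Discard a pair $(A,A')$ if $\rho$ leads from $A$ to $A'$. Otherwise
close $A$ forwards and $A'$ backwards under $\rho$. Then restrict everything to
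the new boundary. We store the summary of $E_x$ at $x$. At the root we require
that no pair remains and that the objective meets the threshold.

\textbf{The formula.} The conditions at a node $x$ involve at most three labels
and the data stored at $x$ and at its children. These are $O(\log n)+O_k(1)$
bits. Write one clause for each forbidden assignment to them. By
Lemma~\ref{l:plan}, the resulting formula expresses the question.

The branch decomposition follows $T$. At $x$, join the decompositions of its at
most two children, and then add the clauses of $x$ one at a time. Each set
$\Mid(\cdot)$ created here contains only variables of the conditions at $x$ and
bits of labels in the cut of $x$. This gives the stated width.

\textbf{The other problems.} For all-or-nothing flow, every edge is idle or is
open with $f(e)=u(e)$. There are no demands, and the out-flow must equal $R$.

For shortest path, every edge is idle or is open with $f(e)\ge1$ and
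$f(e)+g(e)\ge1$. With two more bits per label we require at most one open edge
entering, and at most one leaving, each vertex. The source must have an open edge
with $f(e)=1$. By conservation, the open edges now form a feasible path and some
disjoint cycles. To exclude the cycles, we let each open edge contribute only the
arc $e^-\to e^+$ and the demand for a path from $*$ to $e^-$. The objective is
$\sum_e c(e)f(e)$.
\end{proof}

\begin{theorem}\label{t:main}
For each of shortest path, maximum in-flow, maximum out-flow and all-or-nothing
flow,
\[
 \gamma(k)\ge2\beta(k-4)\ \text{ for all }k,\qquad
 \lim_{k\to\infty}\frac{\gamma(k)}{k}=2\beta,\qquad
 \gamma(k)\le\omega k+O(1).
\]
Under tw-SETH, $\gamma(k)\ge2k-8$.
\end{theorem}
\begin{proof}
The lower bounds follow from Theorems~\ref{t:path} and~\ref{t:flow} and
Lemma~\ref{l:beta}. For the upper bounds, treat the components separately. The
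optimum is an integer of absolute value $O(n^3)$, so binary search finds it with
$O(\log n)$ uses of Lemma~\ref{l:sat}. For every $\eps>0$ there is a constant
$d_\eps$ such that each formula can be decided in time
$O(2^{(\beta+\eps)w}|\varphi|^{d_\eps})$. Hence
$\gamma(k)\le2(\beta+\eps)k+C_\eps$, with $C_\eps$ independent of $k$. This gives
the limit. The algorithm of Lemma~\ref{l:beta} gives
$\gamma(k)\le(\omega+\eps)k+O(1)$ uniformly for $0<\eps\le1$, and we let $\eps$
tend to $0$.
\end{proof}

\section{Monotone circuits for $k$-outerplanar networks}\label{s:mono}

Fix a network $N$ with one source and one sink, and give each edge a Boolean
input that says whether the edge is present. Let $\mathrm{PATH}_N$ say that the
present edges contain a feasible path. Let $\mathrm{FLOW}_N$ say that they admit
a feasible flow with positive in-flow. Both functions are monotone. A
\emph{monotone circuit} has AND and OR gates of fan-in two.

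We use the following theorem of Alon and Boppana~\cite{AB}, which sharpens one of
Razborov. For fixed $j\ge3$, a monotone circuit that detects a clique of size $j$
in a graph on $\nu$ vertices has $\Omega((\nu/\log\nu)^j)$ gates.

\begin{theorem}\label{t:mono}
The following hold for each of $\mathrm{PATH}_N$ and $\mathrm{FLOW}_N$.
\begin{enumerate}
\item If $N$ is $k$-outerplanar of size $n$, the function has a monotone circuit
with $O_k(n^{3k+O(1)})$ gates.
\item For every $k\ge5$ and $\eps>0$, and for infinitely many $n$, there is a
$k$-outerplanar network $N$ of size at most $n$, with gains in $\{-1,0,1\}$, for
which every monotone circuit has at least $n^{3(k-4)-\eps}$ gates.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Use the tree and the conditions of Lemma~\ref{l:sat} on the component of the
source. For each node $x$, and each choice of the labels in its cut and the data
stored at it, compute whether the choice extends to the subtree of $x$ with all
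absent edges of $E_x$ idle. This is an OR over the compatible choices at $x$ and
its children. Each term is an AND of at most two earlier results and at most one
input. An edge that is not incident with $x$ lies in none or in exactly two of
the cuts of $x$ and its children. So at most $3(2k+1)/2+3$ labels are involved at
$x$, which gives the bound.

(2) Let $p=k-4$, let $j$ be a large constant, and let $\nu$ be a power of two.
Take $3j$ words of $\log_2\nu$ Boolean variables, each naming one of $\nu$
vertices. For every two words and every ordered pair $(a,a')$ of vertices, let
$\varphi$ contain the clause which forbids that these words name $a$ and $a'$. A
graph on the $\nu$ vertices has a clique of size $3j$ iff $\varphi$ becomes
satisfiable when we omit the clauses for which $aa'$ is an edge.

Divide the words into three groups of $j$. Every clause avoids some group.
Collect the clauses in three subtrees accordingly, and join the subtrees. This
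decomposition has width $w\le2j\log_2\nu$.

Apply Procedures~\ref{p:prog} and~\ref{p:spine} with one change. In the check of
each clause of $\varphi$ with $a\ne a'$, insert an extra option $r\inc1$ before
the test that follows the scans. While this option is available, the check can
always be passed. If one of its chords cannot be selected, the option cannot be
taken, and the check works as before.

Now build the network $N$ of Procedure~\ref{p:path}, or the network $N_2$ of
Procedure~\ref{p:flow}, and split its edges. In either network, deleting one edge
forbids the selection of a given chord and has no other effect on the
equivalence. In the first, we delete a piece of the direct edge of gain
$Q-\delta$. In the second, we delete a piece of the path that replaces the chord.
For each extra option, identify the input of one such edge with the input $aa'$
of the graph. Set all other inputs to $1$. A monotone circuit for $N$ then
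detects cliques of size $3j$.

For large $\nu$, the size of $N$ is at most
$2^{w/(2p)}\Lambda\le n:=\lceil\nu^{j/p+c_0}\rceil$, where $c_0$ does not depend
on $j$. The circuit has $\nu^{3j-o(1)}$ gates or more. Since $3j/(j/p+c_0)$ tends
to $3p$ as $j$ grows, the claim follows.
\end{proof}

The same lower bound holds for circuits of $\min$ and $+$ gates, without
constants, that compute the shortest path cost of $N$ from nonnegative edge
costs. Give cost $0$ to present edges and cost $1$ to absent ones, and record at
each gate whether its value is $0$. This turns $\min$ into OR and $+$ into AND,
and the resulting circuit computes $\mathrm{PATH}_N$.

\section{Conclusion and future work}\label{s:end}

For small integer data, bounding the outerplanarity makes the problems
of~\cite{MK} polynomial, with exponent $(2\beta+o(1))k$. Under tw-SETH the
leading constant lies between $2$ and $\omega$. For monotone circuits it is $3$.
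The linear-time algorithms conjectured in~\cite{MK}, even for acyclic networks
with gains in $\{0,1\}$, would decide satisfiability at treewidth $w$ in time
$2^{\eps w}|\varphi|^{O(1)}$ for every $\eps>0$.

Our lower bounds say nothing about small numbers when $k\le4$, and we do not know
whether $\gamma(k)=2\beta k+O(1)$. The path construction depends on capacities,
so the exponent for simple paths without capacities is also open.

\end{document}
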